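# Minimax estimation of the intensity of Cox processes from finitely many observations of the co-process

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Cox process is a Poisson process whose intensity is itself random. In many applications the randomness comes from a co-process $Z=(Z_t)_{t\in[0,1]}$, such as a biomarker, the weather or a market index. The rate of events at time $t$ is then an unknown functional $\theta(t,Z)$ of the past of $Z$. The events are recorded exactly, whereas $Z$ is measured only now and then.

Klutchnikoff and Massiot [7] argue that the values of $Z$ at finitely many well chosen random times carry most of the useful information. They build this into their model: the intensity depends on $Z$ only through those values, and the times are shared by all individuals. Given the times, the problem is finite-dimensional, and they treat it with a kernel estimator. In general, however, an intensity has no reason to depend on when the co-process is measured. The underlying question remains. If $\theta$ depends on the whole path, how much is lost by observing each path at finitely many times?

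We study the following model. Given an $\mathbb R^d$-valued co-process $Z$, the counting process $N$ is Poisson with intensity $\theta(t,Z)$. The observation times form a finite random set $S\subset(0,1)$ with $M$ elements, independent of $(N,Z)$. The data are $n$ independent copies of
$$\big(N,\ S,\ (Z_u)_{u\in S}\big).\tag{1.1}$$
The law of $Z$ is unknown, with a log-Lipschitz density with respect to Wiener measure. The functional $\theta$ is Hölder for the uniform norm and has no linear, additive or Markov structure.

We determine the minimax mean squared error up to constants. For Lipschitz intensities, some cases of our results are as follows.

| Observation of the co-process | Minimax risk |
|---|---|
| The whole path | $(\log n)^{-3}$ |
| $k$ equally spaced times, shared by all individuals | $k^{-1}+(\log n)^{-3}$ |
| $k$ uniform times, drawn anew for each individual | $k^{-3}+(\log n)^{-3}$ |
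| A geometric number of uniform times, with any fixed mean | $(\log n)^{-3}$ |
| The times of a Poisson process with any fixed rate | $(\log\log n/\log n)^{3}$ |
| Renewal times with inter-arrival distribution function $e^{-x^{-\alpha}}$, $\alpha\ne1/2$ | $(\log n)^{-\min\{3/(1+\alpha),\,1/\alpha\}}$ |

Thus one measurement per individual on average can give the same rate as continuous observation. With a fixed number of measurements, of order $\log n$ individual times reach this rate, against $(\log n)^3$ shared times. The gain does not come from reconstructing the best observed paths, since $k$ times leave a squared interpolation error of order $1/k$. It comes from combining individuals with *signed* weights that cancel most of this error.

Shared and individual designs were compared by Cai and Yuan [4] for the mean of a random curve. For sparsely observed covariates there is an extensive theory of linear regression (see [15], and [3, 14] for minimax rates). Nonparametric methods such as [8] first reconstruct each curve, and need the number of measurements per curve to grow. For fully observed curves, the classical bounds for kernel and nearest neighbour methods are governed by small balls (see [2, 10]). For Brownian paths they give a squared error of order $(\log n)^{-1}$. Faster rates under conditions on the chaos expansion are obtained in [1].

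The closest result is due to Liu [9]. It implies the rate $(\log n)^{-3}$ for fully observed Brownian paths and functionals that are Lipschitz for the $\mathbb L^2$ norm. The first line of the table extends it to the larger class defined by the uniform norm and to an unknown law. We know of no earlier minimax result for such classes under finitely many observation times.

Section 2 describes the estimator and states the results. Section 3 contains the proofs. Two analytic lemmas are proved in the Appendix.

## 2 Estimation strategy and results

### 2.1 Estimation strategy

Paths are continuous functions $z:[0,1]\to\mathbb R^d$ with $z_0=0$, and $|z|$ is the largest absolute value of a coordinate of $z$ on $[0,1]$. We write $\mathbb W$ for Wiener measure, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2(\mathbb W)$, and $p$ for the density of $Z$ with respect to $\mathbb W$. For $b\ge0$, let $\mathcal L_b$ be the set of functionals $g$ such that
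$$|g(z)|\le e^{b|z|},\qquad |g(z)-g(z')|\le e^{b\max(|z|,|z'|)}\,|z-z'|,$$
and put $[g]_b=\int|g(z)|e^{b|z|}\,\mathbb W(dz)$.

Let $\beta\in(0,1]$ and $L\ge1$ be the regularity constants of Section 2.2. Fix $t\in[0,1]$ and a tuning parameter $m\ge2$, and set $\varepsilon=m^{-3/2}$. As in [7], we estimate $\phi=p\,\theta(t,\cdot)$ and $p$ separately and take the ratio. Choose an interval $J\subset[0,1]$ of length $h=\varepsilon^4$ containing $t$, and define
$$Y=h^{-1}N(J),\qquad \bar\phi(z)=p(z)\,\mathbb E[Y\mid Z=z].$$

If $Z$ were observed, $Y\psi(Z)$ would be an unbiased estimate of $\langle\bar\phi,\psi\rangle$ for any test functional $\psi$. From the values of $Z$ on a finite set $s$ we can only compute $Q_s\psi(Z)$, where $Q_s$ is conditional expectation under $\mathbb W$ given $(z_u)_{u\in s}$. Let $S'\subset S$ and $w\in\mathbb R$ be functions of $S$ and of an independent randomization, with $\mathbb Ew^2<\infty$. Then
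$$\mathbb E\big[Y\,w\,Q_{S'}\psi(Z)\big]=\langle\bar\phi,\Pi\psi\rangle,\qquad\text{where }\Pi=\mathbb E[w\,Q_{S'}].\tag{2.1}$$
We call $(S',w)$ a *rule of order $m$* if the self-adjoint operator $\Pi$ satisfies
$$0\le\Pi\le1,\qquad\langle g,(1-\Pi)g\rangle\le2\pi\varepsilon\,[g]_b\quad\text{for all }b\ge0,\ g\in\mathcal L_b.\tag{2.2}$$
A regular grid of about $m^3$ times with $w=1$ is such a rule. Proposition 7 below shows that signed weights achieve (2.2) with $O(m)$ times.

Given a rule, we use a minimum distance estimator in the manner of Yatracos [16]. Put $\omega(z)=e^{3L|z|}$ and $\|g\|_*^2=\langle g,\omega g\rangle$. Since $\omega\mathcal L_L\subset(1+3L)\mathcal L_{4L}$, Lemma 10 provides a $C\varepsilon$-net $\mathcal N\subset\mathcal L_L$ of $\mathcal L_L$ for $\|\cdot\|_*$, with $\log\#\mathcal N\le e^{Cm}$. Define
$$\Psi=\Big\{\frac{\omega\,(f-f')}{\|f-f'\|_*+\varepsilon}:f,f'\in\mathcal N\Big\},\qquad H=1+\log\#\Psi,$$
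$$\tau=\Big(\frac{nm^9\,\mathbb Ew^2}{H}\Big)^{1/2},\qquad B=\frac{2L^2\varepsilon^{\beta-1}}{\int e^{-L|z|}\,\mathbb W(dz)}.$$
Let $\hat\ell(\psi)$ be the average over the $n$ individuals of $Yw\,Q_{S'}\psi(Z)$, each term being clipped to $[-\tau,\tau]$. Set $\hat\phi=B\hat f$, where
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal N}\ \max_{\psi\in\Psi}\big|\hat\ell(\psi)-B\langle f,\Pi\psi\rangle\big|.\tag{2.3}$$
Define $\hat p$ in the same way with $Y$ replaced by $1$. Let $\hat\theta$ be $\hat\phi/\hat p$ clipped to $[0,L]$, with $\hat\theta=0$ where $\hat p\le0$. Finally, $\tilde\theta(t,\cdot)$ is the conditional expectation of $\hat\theta$ under $\mathbb W$ given $(z_u)_{u\le t}$, so that it depends only on the past of the path.

### 2.2 Results

We make two assumptions on the unknown pair $(p,\theta)$.

**(H1)** The density $p$ is positive and $|\log p(z)-\log p(z')|\le L|z-z'|$.

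**(H2)** The function $\theta$ is measurable with values in $[0,L]$, $\theta(t,z)$ depends only on $(z_u)_{u\le t}$, and
$$|\theta(t,z)-\theta(t,z')|\le L|z-z'|^\beta,\qquad\|\theta(t,\cdot)-\theta(u,\cdot)\|\le L|t-u|^{\beta/2}.$$

By Girsanov's and Itô's formulas, (H1) holds for $dZ_t=\nabla V(Z_t)\,dt+dW_t$ when $V$ has bounded derivatives of orders one to three. It does not require $Z$ to be Markov. Assumption (H2) allows bounded Hölder functions of the current value, lagged values, running maxima and cumulated exposure.

The risk is the mean squared error at $(t,z)$, averaged over a new path:
$$R_n=\inf_{\tilde\theta}\ \sup_{(p,\theta)}\ \sup_{t\in[0,1]}\ \mathbb E\int\big(\tilde\theta(t,z)-\theta(t,z)\big)^2p(z)\,\mathbb W(dz).$$
The infimum is over all estimators based on the data (1.1), and the supremum is over (H1) and (H2). The law of $S$ is known. Throughout, $n\ge3$, and $\asymp$ means equality up to factors depending only on $d$ and on the constants in the assumptions.

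The first theorem allows any law for the number of times, provided that their positions are spread out.

**(H3)** There is $q>0$ with the following property. For every $K\ge1$, given $M\ge K$, the joint law of $K$ elements of $S$ drawn at random without replacement dominates $q^K$ times Lebesgue measure on $(0,1)^K$.

**Theorem 1.** *Assume (H3) and let*
$$m_n=\min\{k\ge1:\ n\,\mathbb P(M\ge k)<e^k\}.$$
*Then $R_n\asymp m_n^{-3\beta}$. The constants do not depend on the law of $M$, which may vary with $n$.*

For a given number of measurements, no way of choosing the times does better than drawing them at random.

**Corollary 2.** *Suppose that each individual is measured at most $k\ge1$ times. Allow the times to be chosen one after another, using the counting processes, all earlier measurements and independent randomness. The infimum of $R_n$ over such schedules is of order $\min(k,\log n)^{-3\beta}$, and $k$ independent uniform times attain this order.*

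We next consider renewal times, whose inter-arrival distribution function is $F$.

**(H4)** Let $\chi_0(x)=x^{-\alpha}\log^\kappa(e/x)$, where either $\alpha>0$ and $\kappa\ge0$, or $\alpha=0$ and $\kappa\ge1$. The law $F$ has a density, and for some $a>0$,
$$F(x)\le e^{-a\chi_0(x)},\qquad F'(x)\ge e^{-\chi_0(x)/a},\qquad0<x\le1.$$

**Theorem 3.** *Let $S$ be the set of renewal times in $(0,1)$ and assume (H4). Put $\gamma=\max(1+\alpha,3\alpha)$. If $\alpha\neq1/2$, then*
$$R_n\asymp\Big(\frac{(\log\log n)^\kappa}{\log n}\Big)^{3\beta/\gamma}.$$
*If $\alpha=1/2$, the lower bound holds as stated and the upper bound holds with an extra factor $(\log\log n)^{2\beta}$.*

The *gaps* of a finite set $s\subset(0,1)$ are the lengths $\Delta_1,\dots,\Delta_{\#s+1}$ of the components of $(0,1]\setminus s$, from left to right. Let $\delta(s)$ be the largest gap. The next theorem covers shared times, conditionally on their values.

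**Theorem 4.** *If every individual is measured on the same set $s$, then uniformly in $s$,*
$$R_n\asymp\delta(s)^\beta+(\log n)^{-3\beta}.$$
*If the whole paths are observed, then $R_n\asymp(\log n)^{-3\beta}$.*

Consistency can be characterized with no assumption on the design.

**Proposition 5.** *For any fixed law of $S$, $R_n\to0$ if and only if $\mathbb P(\delta(S)\le x)>0$ for every $x>0$.*

These results follow from three propositions. The first bounds the risk of the estimator.

**Proposition 6.** *For any rule of order $m\ge2$, the risk of $\tilde\theta$ under (H1) and (H2) is at most*
$$Cm^{-3\beta}+e^{Cm}\,\frac{\mathbb Ew^2}{n},$$
*where $C$ depends only on $d$, $L$ and $\beta$.*

The second produces the signed weights. We identify sets of $k$ times with increasing $k$-tuples, and Lebesgue measure for $k=0$ is the unit mass.

**Proposition 7.** *Let $m\ge2$ and let $\chi$ be nonincreasing on $(0,1]$, with $\chi(x)\ge1+\log_+\frac1{mx}$ and $\chi(x/3)\le D\chi(x)$. Put*
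$$x_j=\frac{(2/3)^j}{m},\qquad\Sigma=m^{3/2}\sum_{j\ge0:\ x_j>m^{-3}}\sqrt{x_j}\,\chi(x_j).$$
*There are a signed measure $\nu$ on the finite subsets of $(0,1)$ and a constant $C=C(D)$ such that:*

1. *$\Pi=\int Q_s\,\nu(ds)$ satisfies (2.2);*
2. *$\nu$ is carried by sets whose gaps satisfy $\sum_j\chi(\Delta_j)\le C\Sigma$, and which therefore have at most $C\Sigma$ elements;*
3. *on sets of $k$ times, $\nu$ has a density bounded in absolute value by $e^{C\Sigma}m^k$, and the total variation of $\nu$ is at most $e^{C\Sigma}$.*

The third is a lower bound in terms of hitting probabilities. It also applies to full observation, that is, to $S=[0,1]$.

**Proposition 8.** *Let $k\ge1$, $r\ge0$, and let $I_1,\dots,I_{k+r}$ be disjoint open intervals of length $\delta$ in $(0,1-\delta)$. If*
$$n\,\mathbb P(S\text{ meets each of }I_1,\dots,I_k)\le2^{r-1},$$
*then $R_n\ge c\,\delta^\beta(k+r)^{-2\beta}$ for an absolute constant $c>0$.*

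*Remarks.* Our results require exact measurements and a known law for the times. They are sharp for $\beta\le1$. We do not determine the rate for smoother functionals, nor the exact power of $\log\log n$ at $\alpha=1/2$. The estimator searches a very large net, so it establishes the rates without providing a practical algorithm.

**Example 1.** Assumption (H3) holds if, given $M$, the times are independent with a common density bounded below. If $M=k$, then $m_n\asymp\min(k,\log n)$. If $M$ has a fixed geometric or negative binomial law, then $m_n$ is of order $\log n$, and the rate is that of full observation.

**Example 2.** Suppose that $S$ has a stochastic intensity between two constants $0<a\le a'$, as a homogeneous Poisson process does. Its density on sets of $K$ times is at least $a^Ke^{-a'}$, while $\mathbb P(M\ge K)\le a'^K/K!$. Hence (H3) holds, and $R_n$ is of order $(\log\log n/\log n)^{3\beta}$.

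For a linear Hawkes process with positive baseline and a positive continuous kernel on $[0,1]$, the same density is at least $c^KK!$. Then (H3) holds and $\mathbb P(M\ge K)\ge c^K$, so $R_n$ is of order $(\log n)^{-3\beta}$.

**Example 3.** Gamma and Weibull inter-arrival times satisfy (H4) with $(\alpha,\kappa)=(0,1)$, lognormal times with $(0,2)$, and inverse Gaussian times with $(1,0)$. The examples of [7] favour laws that make short gaps impossible or very rare, because these keep the dimension small. For a path-dependent intensity the effect is reversed. If $F$ vanishes near $0$, then $R_n$ does not tend to zero. If $F(x)=\exp\{-(x_0/x)^\alpha\}$ with $\alpha>1/2$, the rate is only $(\log n)^{-\beta/\alpha}$.

## 3 Proofs

The letters $c$ and $C$ denote positive constants, not necessarily the same at each occurrence. Since $R_n\le L^2$, an upper bound $Cm^{-3\beta}$ needs proof only for large $m$.

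For an interval $I=(u,u')$ or $I=(u,1]$, let $E_I$ be conditional expectation under $\mathbb W$ given the path outside $I$. By the Markov property, these orthogonal projections commute when the intervals are nested or disjoint. Moreover $E_IE_{I'}=E_I$ for $I'\subset I$, and
$$Q_s=\prod_IE_I,\tag{3.1}$$
where $I$ runs over the components of $(0,1]\setminus s$.

### 3.1 Proof of Theorem 1

For the lower bound, apply Proposition 8 with $k=m_n$, $r=3k$ and $\delta=1/(8k)$. Meeting $k$ disjoint intervals requires $M\ge k$, and $n\mathbb P(M\ge k)<e^k\le2^{r-1}$. Hence $R_n\ge cm_n^{-3\beta}$.

For the upper bound, apply Proposition 7 with $\chi(x)=1+\log_+\frac1{mx}$ and $D=3$. Then
$$\Sigma\le m\sum_{j\ge0}(2/3)^{j/2}(1+j)\le Cm,$$
so $\nu$ is carried by sets of at most $K=\lceil Cm\rceil$ times.

If $M\ge K$, draw $k$ uniformly in $\{0,\dots,K\}$ and let $S'$ be a uniformly chosen subset of $S$ of size $k$. Let $\mu=\mathbb P(S'\in\cdot\,,\,M\ge K)$. By (H3), on sets of $k\le K$ times, $\mu$ dominates Lebesgue measure multiplied by
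$$\frac{k!\,q^K\,\mathbb P(M\ge K)}{K+1}.$$
Take $w=\frac{d\nu}{d\mu}(S')$ if $M\ge K$, and $w=0$, $S'=\emptyset$ otherwise. Then $\mathbb E[wQ_{S'}]=\int Q_s\,\nu(ds)$, so this is a rule of order $m$. Since $m^k/k!\le e^m$, we have $|w|\le e^{Cm}/\mathbb P(M\ge K)$. Also $\mathbb E|w|$ is the total variation of $\nu$, which is at most $e^{Cm}$. Proposition 6 gives
$$R_n\le Cm^{-3\beta}+\frac{e^{Cm}}{n\,\mathbb P(M\ge K)}.$$
Choose $m=cm_n$ with $c$ small. For large $m_n$ we have $K\le m_n-1$, so $n\mathbb P(M\ge K)\ge e^{m_n-1}$. The second term is then at most $e^{1-m_n/2}$. ∎

### 3.2 Proof of Theorem 3

Put $\lambda_n=\log n/(\log\log n)^\kappa$. We may assume that $n$ is large, since $R_n$ is nonincreasing and bounded.

For the lower bound, take $r=0$ and $I_j=((j-1)\delta,j\delta)$. If $S$ meets $I_1,\dots,I_k$, the first $k$ inter-arrival times are at most $2\delta$. This has probability at most $\exp\{-ak\chi_0(2\delta)\}$. The latter is at most $1/(2n)$ for the choices
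$$k=\lceil C\lambda_n^{1/(1+\alpha)}\rceil,\ \ \delta=\frac1{2k}\quad\text{if }\alpha\le\tfrac12,\qquad\qquad k=1,\ \ \delta=c\lambda_n^{-1/\alpha}\quad\text{if }\alpha>\tfrac12.$$
In both cases Proposition 8 gives $R_n\ge c\lambda_n^{-3\beta/\gamma}$.

For the upper bound, apply Proposition 7 with a constant multiple $\chi$ of $\chi_0$ such that $\chi(x)\ge\log(e/x)$. The sum defining $\Sigma$ is of the order of its first term if $\alpha<1/2$ and of its last term if $\alpha>1/2$. It always has $O(\log m)$ terms. Hence
$$\Sigma\le Cm^\gamma\log^\kappa m\quad(\alpha\ne\tfrac12),\qquad\Sigma\le Cm^{3/2}\log^{\kappa+1}m\quad(\alpha=\tfrac12).$$
At a set of $k$ times satisfying property 2 of Proposition 7, the density of $S$ is
$$\big(1-F(\Delta_{k+1})\big)\prod_{j\le k}F'(\Delta_j)\ge(1-e^{-a})\exp\Big\{-\frac1a\sum_j\chi_0(\Delta_j)\Big\}\ge e^{-C\Sigma}.$$
The gaps sum to one, so convexity gives $\log k!\le\sum_j\log(1/\Delta_j)\le C\Sigma$. As $\Sigma\ge m$, it follows that $m^k\le k!\,e^m\le e^{C\Sigma}$.

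Take $S'=S$, and let $w$ be the density of $\nu$ with respect to the law of $S$, evaluated at $S$. This is a rule of order $m$ with $|w|\le e^{C\Sigma}$. Thus $R_n\le Cm^{-3\beta}+e^{C\Sigma}/n$. Choose $m=c\lambda_n^{1/\gamma}$ if $\alpha\ne1/2$, and $m=c(\lambda_n/\log\log n)^{2/3}$ if $\alpha=1/2$. For small $c$ the second term is at most $n^{-1/2}$. ∎

### 3.3 Proofs of Theorem 4 and Proposition 5

By (3.1), $1-Q_s\le\sum_I(1-E_I)$. Lemma 9 therefore shows that $Q_s$ satisfies (2.2) whenever $\delta(s)\le m^{-3}$.

For the upper bound in Theorem 4, take $S'=s$, $w=1$ and $m=\min\{\delta(s)^{-1/3},c\log n\}$ in Proposition 6. If whole paths are observed, restrict them to a fine grid.

For the lower bound, apply Proposition 8 twice. The choice $k=1$, $r=\lceil\log_2(2n)\rceil$ and $\delta=1/(2r+2)$ gives $c(\log n)^{-3\beta}$, even under full observation. The choice $k=1$, $r=0$, with $I_1$ the left half of a longest component of $(0,1]\setminus s$, gives $c\,\delta(s)^\beta$.

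Now suppose that the condition of Proposition 5 holds. For each $m$, the pair $S'=S$ and
$$w=\frac{\mathbf 1\{\delta(S)\le m^{-3}\}}{\mathbb P(\delta(S)\le m^{-3})}$$
is a rule of order $m$. So $\limsup_nR_n\le Cm^{-3\beta}$ for every $m$.

Conversely, suppose that $\delta(S)>x>0$ almost surely. Divide $(0,1)$ into $k+1$ equal open intervals of length at most $x/4$. Then $S$ always misses one of the first $k$. Proposition 8 with $r=0$ bounds $R_n$ below independently of $n$. ∎

### 3.4 Proof of Proposition 6

By (H1) and $\int p\,d\mathbb W=1$,
$$ce^{-L|z|}\le p(z)\le\frac{e^{L|z|}}{\int e^{-L|z'|}\,\mathbb W(dz')}.\tag{3.2}$$

*Approximation.* By (H2) and the Cauchy–Schwarz inequality,
$$\|\bar\phi-\phi\|_*^2\le L\,\|\omega p^2\|\,\sup_{u\in J}\|\theta(u,\cdot)-\theta(t,\cdot)\|\le Ch^{\beta/2}=C\varepsilon^{2\beta}.$$
The functional $\theta^\flat(z)=\inf_{z'}\{\theta(t,z')+L\varepsilon^{\beta-1}|z-z'|\}$ takes values in $[0,L]$ and has Lipschitz constant at most $L\varepsilon^{\beta-1}$. It is uniformly within $L\varepsilon^\beta$ of $\theta(t,\cdot)$. By (H1) and (3.2), $p\theta^\flat/B\in\mathcal L_L$. Hence there is $f^*\in\mathcal N$ such that
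$$\zeta=\bar\phi/B-f^*\quad\text{satisfies}\quad\|\zeta\|_*\le C\varepsilon.$$

*Stability.* Let $g$ be a difference of two elements of $\mathcal N$. Both $g$ and $\omega g$ belong to $C\mathcal L_{4L}$, and $[g]_{4L}\le[\omega g]_{4L}\le C\|g\|\le C\|g\|_*$. So (2.2) gives
$$\langle g,(1-\Pi)g\rangle+\langle\omega g,(1-\Pi)\omega g\rangle\le C\varepsilon\|g\|_*.$$
Since $0\le1-\Pi\le1$, the Cauchy–Schwarz inequality for this quadratic form yields
$$\langle g,\Pi\omega g\rangle\ge\|g\|_*^2-C\varepsilon\|g\|_*,\tag{3.3}$$
$$|\langle\zeta,\Pi\omega g\rangle|\le\|\zeta\|_*\|g\|_*+\|\zeta\|\,(C\varepsilon\|g\|_*)^{1/2}\le C\varepsilon\,(\|g\|_*+\varepsilon).\tag{3.4}$$

Put $\Xi=\max_{\psi\in\Psi}|\hat\ell(\psi)-\langle\bar\phi,\Pi\psi\rangle|$. By (3.4), the criterion in (2.3) is at most $\Xi+CB\varepsilon$ at $f^*$, and hence also at $\hat f$. Take $g=\hat f-f^*$ and $\psi=\omega g/(\|g\|_*+\varepsilon)$. By (3.3),
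$$B(\|g\|_*-C\varepsilon)\le B\langle g,\Pi\psi\rangle\le2\Xi+CB\varepsilon.$$
Since $B\varepsilon\le C\varepsilon^\beta$, we obtain
$$\|\hat\phi-\phi\|_*\le2\Xi+C\varepsilon^\beta.\tag{3.5}$$

*Stochastic error.* We have $\mathbb E[Y^2\mid Z]\le2L^2/h$. As $Q_s$ is a contraction of $\mathbb L^4(\mathbb W)$,
$$\int(Q_s\psi)^2p\,d\mathbb W\le\|\psi^2\|\,\|p\|\le C\varepsilon^{-2},\qquad\psi\in\Psi.$$
So the variable in (2.1) has second moment at most $v=Cm^9\,\mathbb Ew^2$. Clipping changes its mean by at most $v/\tau$. By Bernstein's inequality, $\hat\ell(\psi)$ differs from its mean by more than $\sqrt{2vx/n}+2\tau x/n$ with probability at most $2e^{-x}$. A union bound and integration in $x$ give
$$\mathbb E\,\Xi^2\le C\Big(\frac{v^2}{\tau^2}+\frac{vH}{n}+\frac{\tau^2H^2}{n^2}\Big)\le\frac{CvH}{n}\le e^{Cm}\,\frac{\mathbb Ew^2}{n}.\tag{3.6}$$
The same argument with $Y=1$ and $\theta=1$ bounds $\|\hat p-p\|_*$.

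*The ratio.* Distinguishing the cases $\hat p\ge p/2$ and $\hat p<p/2$ shows that
$$p\,|\hat\theta-\theta(t,\cdot)|\le2|\hat\phi-\phi|+2L|\hat p-p|.$$
By (3.2) and independence of Brownian increments, the conditional expectation of $p$ given $(z_u)_{u\le t}$ is at most $Ce^{L|z|}$. Jensen's inequality and (3.2) now give
$$\int(\tilde\theta-\theta)^2(t,\cdot)\,p\,d\mathbb W\le C\int(\hat\theta-\theta(t,\cdot))^2e^{L|z|}\,d\mathbb W\le C\big(\|\hat\phi-\phi\|_*^2+\|\hat p-p\|_*^2\big).$$
Together with (3.5) and (3.6), this proves the proposition. ∎

### 3.5 Proof of Proposition 7

We decompose $\mathbb L^2(\mathbb W)$ along a random subdivision of time. The decomposition is of Efron–Stein type [6] and is related to the spectral sets of a noise [13]. Its expansion into conditional expectations is analogous to Smolyak's formula [12]. The randomness of the subdivision makes the resulting measure absolutely continuous.

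*A random subdivision.* We index intervals by finite binary words, the empty word having the interval $(0,1]$. Given $I_v$, of length $\ell_v$, draw $U_v$ uniformly in its middle third, using fresh randomness. Let $I_{v0}$ and $I_{v1}$ be the left and right components of $I_v\setminus\{U_v\}$. Write $E_v=E_{I_v}$.

A *tree* is a finite set $T$ of words, possibly empty, that is closed under taking prefixes. Its boundary $\partial T$ consists of the words outside $T$ whose proper prefixes all lie in $T$. Put $s(T)=\{U_v:v\in T\}$. The components of $(0,1]\setminus s(T)$ are the $\#T+1$ intervals $I_v$, $v\in\partial T$.

Let $V$ be the tree of words with $\ell_v>m^{-3}$. Call a tree $T$ *admissible* if
$$T\subset V\qquad\text{and}\qquad\sum_{v\in T:\ \ell_v\le1/m}\chi(\ell_v)\le D\Sigma.$$
Define
$$P_T=\prod_{v\in T}(1-E_v)\prod_{v\in\partial T}E_v,\qquad\Pi_U=\sum_{T\text{ admissible}}P_T.$$

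*Approximation.* The projections $E_v$, $v\in V\cup\partial V$, commute, so $\mathbb L^2(\mathbb W)$ is the orthogonal sum of their joint eigenspaces. On a nonzero joint eigenspace, the words with $E_v=0$ form a tree $T^*$. For $T\subset V$, the operator $P_T$ acts there as the identity if $T=T^*$, and as zero otherwise. Thus $\Pi_U$ is an orthogonal projection. Checking on each eigenspace gives
$$1-\Pi_U\le\sum_{v\in\partial V}(1-E_v)+\frac1{D\Sigma}\sum_{v\in V:\ \ell_v\le1/m}\chi(\ell_v)(1-E_v).$$

The intervals in the first sum are disjoint and have length at most $m^{-3}$. In the second sum, group the words according to the index $j$ with $x_{j+1}<\ell_v\le x_j$. A child is at most two thirds as long as its parent, so the intervals in one group are disjoint. They also satisfy $\chi(\ell_v)\le D\chi(x_j)$. For $g\in\mathcal L_b$, Lemma 9 gives
$$\langle g,(1-\Pi_U)g\rangle\le\pi\Big(m^{-3/2}+\frac1\Sigma\sum_{j:\ x_j>m^{-3}}\sqrt{x_j}\,\chi(x_j)\Big)[g]_b=2\pi\varepsilon\,[g]_b.$$
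Hence $\Pi=\mathbb E\,\Pi_U$ satisfies (2.2).

*Size of admissible trees.* The words with $\ell_v>1/m$ form a tree whose boundary intervals are disjoint and longer than $1/(3m)$. There are therefore fewer than $3m$ such words. Since $\Sigma\ge m\chi(1/m)$, every admissible tree satisfies
$$\#T\le\sum_{v\in T}\chi(\ell_v)\le K:=(3+D)\Sigma.\tag{3.7}$$
Each word has two children, each at least one third as long. So the gaps of $s(T)$ satisfy
$$\sum_j\chi(\Delta_j)\le2DK.\tag{3.8}$$
This also holds for the empty tree, because $\chi(1)\le\Sigma$.

*The signed measure.* Expand the first product in $P_T$. The term indexed by $A\subset T$ is
$$(-1)^{\#A}\prod_{v\in A\cup\partial T}E_v=(-1)^{\#A}Q_{s(T')},$$
where $T'$ is obtained from $T$ by deleting the words of $A$ and their descendants. The equality follows from (3.1), since the minimal words of $A\cup\partial T$ form $\partial T'$. If $T$ is admissible, so is $T'$.

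The number of trees with $k$ words is a Catalan number, which is at most $4^k$. It follows that
$$\Pi_U=\sum_{\#T\le K}c_T(U)\,Q_{s(T)},\qquad|c_T(U)|\le2\cdot8^K,$$
where $c_T(U)=0$ unless $T$ is admissible. Define
$$\nu(\cdot)=\mathbb E\sum_{\#T\le K}c_T(U)\,\mathbf 1\{s(T)\in\cdot\}.$$
Then $\int Q_s\,\nu(ds)=\Pi$, which proves property 1. Property 2 is (3.8).

Fix a tree $T$ with $k$ words. The order of the points $(U_v)_{v\in T}$ is determined by $T$, and their joint density on its support is $\prod_{v\in T}3/\ell_v$. Admissibility of $T$ depends only on these points. Where it holds, (3.7) and the inequality $1/\ell_v\le me^{\chi(\ell_v)}$ bound the density by $(3e)^Km^k$. Summing over trees bounds the density of $\nu$ by $e^{C\Sigma}m^k$. Finally, the increasing $k$-tuples have volume $1/k!$, and $\sum_km^k/k!=e^m\le e^\Sigma$. This proves property 3. ∎

### 3.6 Proof of Proposition 8

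Take $p=1$. Let $\xi_j(z)$ be the first coordinate of $z$ at the midpoint of $I_j$, minus the average of its values at the endpoints. Under $\mathbb W$ the $\xi_j$ are independent $\mathcal N(0,\delta/4)$ variables. Set $\operatorname{sgn}0=1$ and
$$\varrho(z)=\min\{\sqrt\delta,|\xi_1(z)|,\dots,|\xi_{k+r}(z)|\},\qquad\sigma(z)=(\operatorname{sgn}\xi_j(z))_{k<j\le k+r}.$$
For a family of signs $u=(u_\sigma)$ indexed by $\sigma\in\{-1,1\}^r$, define
$$g_u(z)=u_{\sigma(z)}\,\varrho(z)^\beta\prod_{j\le k}\operatorname{sgn}\xi_j(z),\qquad\theta_u(t,z)=\frac12+\frac{(t-1+\delta)_+}{4\delta}\,g_u(z).$$
Lipschitz functionals built on sign patterns of a path appear in lower bounds for quadrature (see [5]). Here the product of $k$ signs hides $u$ from every individual whose times miss one of $I_1,\dots,I_k$.

Each $\xi_j$ is $2$-Lipschitz. If all signs agree at $z$ and $z'$, then $|g_u(z)-g_u(z')|\le(2|z-z'|)^\beta$. Otherwise $\varrho(z)$ and $\varrho(z')$ are both at most $2|z-z'|$. So $g_u$ has Hölder constant at most $4$. Moreover $|g_u|\le\delta^{\beta/2}$, and $g_u$ depends only on the path up to $1-\delta$. Hence $\theta_u$ satisfies (H2) with $L=1$.

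Let $u$ and $u'$ differ only at $\sigma$. When $\sigma(Z)=\sigma$ and $S$ misses one of $I_1,\dots,I_k$, obtain $Z'$ from $Z$ by reflecting the path about its chord on the first missed interval. Otherwise put $Z'=Z$.

A Brownian bridge is symmetric and independent of the path outside its interval. So $(S,Z')$ has the same law as $(S,Z)$. The two paths agree on $S$. Also $\theta_{u'}(\cdot,Z')=\theta_u(\cdot,Z)$, unless $\sigma(Z)=\sigma$ and $S$ meets all $k$ intervals. Outside this event we may use the same counting process in both models. The total variation distance between the two laws of the sample is therefore at most
$$n\,2^{-r}\,\mathbb P(S\text{ meets each of }I_1,\dots,I_k)\le\tfrac12.$$

The signs of the $\xi_j$ are independent of their absolute values, so
$$\int_{\{\sigma(z)=\sigma\}}\big(\theta_u(1,z)-\theta_{u'}(1,z)\big)^2\,\mathbb W(dz)=2^{-r-2}\,\mathbb E\varrho^{2\beta}.$$
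For any estimate, the two losses on this set add up to at least half of this quantity. The two expected losses thus add up to at least a quarter of it. Averaging over $u$ and summing over $\sigma$, as in Assouad's lemma, gives $R_n\ge\mathbb E\varrho^{2\beta}/32$.

Finally, $\mathbb P(|\xi_j|\le x)\le2x/\sqrt\delta$. Hence $\varrho\ge\sqrt\delta/(4(k+r))$ with probability at least $1/2$. ∎

### 3.7 Proof of Corollary 2

The upper bound is Theorem 1, and the lower bound $c(\log n)^{-3\beta}$ is Theorem 4. To prove $R_n\ge ck^{-3\beta}$, use the construction of Section 3.6 with $k+1$ intervals of length $1/(2k+2)$ and $r=0$. It gives two intensities $\theta_+$ and $\theta_-$.

Condition on the auxiliary randomness of the schedule. As reference measure for $(Z^i,N^i)_{i\le n}$, take independent Brownian motions and unit Poisson processes. The likelihood under $\theta_\pm$ depends on $Z^i$ only through $\theta_\pm(\cdot,Z^i)$.

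Reflect each $Z^i$ on the first interval in which it is never measured. By induction on the measurements, the schedule makes the same choices and sees the same values on the reflected paths. The map therefore acts as a fixed reflection on each of finitely many invariant sets, so it preserves the reference measure. It exchanges the two likelihoods and leaves the data unchanged. Hence the data have the same law under $\theta_+$ and $\theta_-$, and the end of Section 3.6 gives $R_n\ge ck^{-3\beta}$. ∎

## 4 Appendix

Both lemmas use the elementary inequality
$$\tfrac12(x-y)^2\le\big|\,x|x|-y|y|\,\big|,\qquad x,y\in\mathbb R.\tag{4.1}$$

**Lemma 9.** *Let $I_1,\dots,I_k$ be disjoint intervals of length at most $\delta$, each of the form $(u,u')$ or $(u,1]$. For $g\in\mathcal L_b$,*
$$\sum_{j\le k}\|g-E_{I_j}g\|^2\le\pi\sqrt\delta\,[g]_b.$$

*Proof.* Compose $g$ with linear interpolation on a grid containing $0$, $1$ and all the endpoints. This preserves $\mathcal L_b$, and both sides converge as the mesh tends to zero, by dominated convergence. So we may assume that $g(z)=G(x)$, where $x$ lists the coordinates of $z$ at the nonzero grid points. The function $G$ is locally Lipschitz, and
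$$\sum_i|\partial_iG(x)|\le e^{b\max_i|x_i|}\quad\text{almost everywhere.}\tag{4.2}$$

We use the Maurey–Pisier inequality [11]. If $X$ and $X'$ are independent copies of a nondegenerate Gaussian vector and $\Phi$ is locally Lipschitz, then
$$\mathbb E|\Phi(X)-\Phi(X')|\le\frac\pi2\,\mathbb E\big|\nabla\Phi(X)\cdot(X'-\mathbb EX')\big|.$$
Given the path outside $I_j$, the coordinates at grid points of $I_j$ form a Gaussian vector with variances at most $\delta$. Apply the inequality conditionally, with $\Phi=G|G|$. By (4.1),
$$\|g-E_{I_j}g\|^2\le\pi\sqrt\delta\ \mathbb E\Big[|G|\sum_{i\text{ in }I_j}|\partial_iG|\Big].$$
Sum over $j$ and use (4.2). ∎

**Lemma 10.** *For $m\ge2$, the class $\mathcal L_b$ is the union of at most $\exp(e^{Cm})$ sets of diameter at most $Cm^{-3/2}$ in $\mathbb L^2(\mathbb W)$, where $C$ depends only on $b$ and $d$.*

*Proof.* We may assume that $m=2^{l_0}$. The Lévy–Ciesielski expansion writes a Brownian path as $\sum_{l\ge0}\sum_{j\in J_l}\eta_je_j$. Here the $\eta_j$ are independent standard normal variables, $\#J_l\le d2^l$, and
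$$\Big|\sum_{j\in J_l}y_je_j\Big|\le2^{-l/2}\max_j|y_j|.$$
With the other levels fixed, any $g\in\mathcal L_b$ thus satisfies $\sum_{j\in J_l}|\partial g/\partial\eta_j|\le2^{-l/2}e^{b|z|}$ almost everywhere.

Let $\mathcal P_0=\{\mathbb R\}$. For $r\ge1$, let $\mathcal P_r$ be the partition obtained by cutting $\mathbb R$ at the multiples of $2^{-r}$ in $[-2^r,2^r]$. These partitions are nested, and $\#\mathcal P_r\le10^r$.

The distribution function $\Gamma$ of the normal law conditioned on a cell of $\mathcal P_r$ satisfies $\Gamma(1-\Gamma)\le2^{1-r}\Gamma'$ on that cell. For a bounded cell this holds because the density is monotone. For an unbounded cell it follows from the bound $\min\{\sqrt{\pi/2},1/x\}$ on Mills' ratio at $x>0$. For two independent draws $\eta,\eta'$ from this conditional law and a locally Lipschitz $\Phi$, we get
$$\mathbb E|\Phi(\eta)-\Phi(\eta')|\le2\int|\Phi'|\,\Gamma(1-\Gamma)\le2^{2-r}\,\mathbb E|\Phi'(\eta)|.$$
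Let $A_{j,r}$ be the projection that averages the variable $\eta_j$ over its cell of $\mathcal P_r$. Taking $\Phi=g|g|$ and using (4.1),
$$\sum_{j\in J_l}\|g-A_{j,r}g\|^2\le2^{3-r-l/2}[g]_b\le C\,2^{-r-l/2}\|g\|.\tag{4.3}$$

We now weight the levels around $l_0$. A related choice of weights is made for Hermite expansions in [9]. Put $\rho_l=(l_0-l)_+$ and $a_l=2^{|l-l_0|/4}$, and consider the quadratic form
$$\Lambda(g)=\sum_{l\ge0}a_l\sum_{j\in J_l}\sum_{r\ge\rho_l}\|g-A_{j,r}g\|^2.$$
Since $2^{-\rho_l-l/2}=m^{-1/2}2^{-|l-l_0|/2}$, inequality (4.3) gives $\Lambda(g)\le Cm^{-1/2}\|g\|$.

For $j\in J_l$, set $D_{j,0}=A_{j,\rho_l}$ and $D_{j,k}=A_{j,\rho_l+k}-A_{j,\rho_l+k-1}$ for $k\ge1$. The space $\mathbb L^2(\mathbb W)$ is the orthogonal sum of the ranges of $\prod_jD_{j,k_j}$, over finitely supported sequences $(k_j)$. Writing $l(j)$ for the level of $j$, such a range has dimension at most $\prod_j10^{\rho_{l(j)}+k_j}$. It is an eigenspace of $\Lambda$ with eigenvalue $\sum_ja_{l(j)}k_j$.

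Let $P$ project on the sum of the ranges with eigenvalue at most $m$. Using $\mathbf 1\{x\le m\}\le e^{3(m-x)}$,
$$\operatorname{rank}P\le e^{3m}\prod_{l\ge0}\Big(\frac{10^{\rho_l}}{1-10e^{-3a_l}}\Big)^{d2^l}\le e^{Cm}.$$
The last step uses $10e^{-3}<1/2$ and $\sum_l2^l(\rho_l+e^{-3a_l})\le Cm$.

For $g\in\mathcal L_b$ we have
$$\|g\|^2\le\|Pg\|^2+\frac{\Lambda(g)}{m}\le\|g\|\big(\|Pg\|+Cm^{-3/2}\big).$$
Apply this to $(g-g')/2$, which lies in $\mathcal L_b$ when $g$ and $g'$ do. It gives
$$\|g-g'\|\le\|Pg-Pg'\|+Cm^{-3/2}.$$
The bounded set $P\mathcal L_b$ is covered by $(Cm^{3/2})^{\operatorname{rank}P}\le\exp(e^{Cm})$ balls of radius $m^{-3/2}$. Their preimages in $\mathcal L_b$ are the required sets. ∎
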